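# Real-Axis Criteria for Nonovershooting Cooperative Output Regulation from Unknown Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one distributed linear time-invariant controller can achieve cooperative output regulation without overshoot from every initial state in a compact set with nonzero initial errors. We first treat known, strictly proper, right-invertible multivariable agents under the standard regulator assumptions. We assume that the errors can be read from upstream measurements, and that each agent has either no nonnegative real zero or one simple real blocking zero as its only unstable zero. The problem is then solvable exactly when a convex separation test holds at each point of the nonnegative real axis and a sign test holds at the blocking zero. This gives the exact size of the tolerable initial estimation error.

We then treat uncertain single-input single-output minimum-phase agents of known relative degree and control direction. An explicit controller using only relative errors avoids overshoot on any compact set of models and initial states for which one polynomial per agent has no nonnegative real root. When each agent's uncontrolled error may independently have either sign, this condition is necessary for every linear time-invariant error feedback controller.

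## I. Introduction

We study a network of $N$ linear agents

$$
\Sigma_i:\quad \dot x_i=A_ix_i+B_iu_i+E_iw,\qquad y_i=C_{y,i}x_i+H_{y,i}w,\qquad e_i=C_{e,i}x_i+H_{e,i}w, \tag{1}
$$

with state $x_i\in\mathbb R^{n_i}$, input $u_i$, measurement $y_i$ and tracking error $e_i$. The references and disturbances form a vector $w\in\mathbb R^q$, which obeys

$$
\dot w=Sw. \tag{2}
$$

Agents $1,\dots,l$ are *informed*, meaning that their measurements depend on $w$. The others have $H_{y,i}=0$ and must learn about $w$ through the network.

Cooperative output regulation asks for a distributed stabilizing controller that drives every $e_i$ to zero. Su and Huang [1] solved this problem with a distributed observer. For aircraft formations and vehicle platoons, one also wants each error component to approach zero without changing sign, that is, without overshoot.

Schmid and Aghbolagh [2] combined the controller of [1] with the eigenstructure method of [3]. They proved that overshoot is avoided if the models are exact, a search for suitable state feedback matrices succeeds, and the observers start sufficiently close to the true initial state. They left open the size of the admissible neighbourhood. Behind this lies a broader question: how much must a linear controller know about the initial state and the agents in order to avoid overshoot?

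Much is known for one scalar plant and one fixed input. Under error feedback, a real unstable pole forces overshoot in the step response [4], whereas the overshoot limits of Wenczel and Hill [5] are unaffected by nonreal poles and zeros. With a two-parameter controller, a monotonic step response is achievable exactly when the plant has no nonnegative real zero [6], [7].

Sets of initial states have been treated by state feedback, for multivariable plants in [8] and for networks of integrator chains in [9]. With output feedback, the recent constraint guarantees of [10] hold from the initial time when the estimation error is small. Large model uncertainty is allowed in [11], but the sign of the transient is not controlled there.

In this paper we obtain exact answers for two classes of agents, assuming throughout that the initial errors are nonzero.

1. **Known multivariable agents.** Suppose that the standard regulator assumptions hold and that the errors can be read from upstream measurements. Suppose also that each agent is right invertible and has either no nonnegative real zero, or one simple real blocking zero and no other unstable zero. Theorem 4.1 characterizes the compact sets of initial states from which one linear time-invariant controller can avoid overshoot. The sets may be large, and the signs of the initial errors may be unknown. Corollary 4.1 gives the exact radius of the neighbourhood sought in [2], for this class of agents and with the controller order left free.

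2. **Uncertain scalar agents.** Suppose that the agents are minimum phase, with known relative degree and control direction, and that the graph has a spanning tree rooted at the exosystem. The models and initial states may range over any compact set. Theorem 4.2 shows that overshoot can be avoided if one polynomial per agent has no nonnegative real root. Each controller starts at rest, measures one relative error and transmits nothing. If each agent's uncontrolled error may independently have either sign, the condition is necessary even for centralized linear time-invariant error feedback. Theorem 4.3 shows that the minimum-phase assumption cannot simply be dropped.

To our knowledge, these are the first necessary and sufficient conditions of this kind for measurement feedback over sets of initial states and models.

Section II collects graph notation and three lemmas. Section III states the problems and assumptions, and Section IV gives the solutions. Section V applies them to aircraft and vehicles, and Section VI concludes. The lemmas are proved in the Appendix.

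**Notation.** A hat denotes the Laplace transform, and $*$ denotes convolution. A matrix or polynomial is *Hurwitz* if its eigenvalues or roots have negative real parts. A rational function is *stable* if it has no pole with $\operatorname{Re}s\ge0$. We write $[0,\infty]$ for the compactified half-line and $e_{ij}$ for the $j$-th component of $e_i$. Norms are Euclidean. The letters $c,c'$ denote positive constants that may change from line to line, and that do not depend on time or on the unknown data.

## II. Mathematical Preliminaries

### A. Graph theory

The network is a digraph $\mathcal G$ on the nodes $0,1,\dots,N$, where node $0$ is the exosystem. An edge $(k,i)$ means that agent $i$ receives information from node $k$. The set of such $k$ is $\mathcal N_i$, and $0\in\mathcal N_i$ exactly when agent $i$ is informed. In a spanning tree rooted at $0$, each agent has a parent $\pi(i)$ and a *depth*, which is its distance from the root.

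The *upstream set* $\mathcal U_i$ consists of agent $i$ and all agents with a directed path to $i$. We write $\bar A_i$ for the system matrix of the agents in $\mathcal U_i$ together with the exosystem. We write $\bar C_i$ for the matrix that maps their joint state to the measurements $y_k$, $k\in\mathcal U_i$. For an initial state $X=\operatorname{col}(x_1(0),\dots,x_N(0),w(0))$, the part belonging to this subsystem is $X_i$.

### B. Rational functions with positive kernels

**Definition 2.1.** If a proper real rational function is written as $f=f(\infty)+\hat g$, we call $g$ its *kernel*. A *family* is a set of proper functions $f_\theta=n_\theta/d_\theta$, with $d_\theta$ monic of fixed degree, whose coefficients depend continuously on $\theta$ in a compact metric space. A real polynomial has *dominant root* $-\lambda$ if $-\lambda<0$ is a simple root and all other roots have real part less than $-\lambda$.

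The first lemma turns positivity on the real axis into positivity in time, with one multiplier for a whole family. For a polynomial in $1/(s+a)$ it follows from the multiplier theorem of Poincaré and Pólya [12, §2.24]. Multipliers for a single function appear in [13] and [6].

**Lemma 2.1.** *Let $f_\theta$ be a family with Hurwitz denominators such that $f_\theta(s)>0$ for all $\theta$ and all $s\in[0,\infty]$. For every sufficiently small $a>0$ there is $M_0$ with the following property. If $M\ge M_0$ is an integer, $0<\lambda<a$, and*

$$
m(s)=\frac{(s+a+1)^M}{(s+\lambda)(s+a)^{M-1}}, \tag{3}
$$

*then the kernel of $mf_\theta$ is at least $(a-\lambda)f_\theta(\infty)e^{-\lambda t}$ for all $t\ge0$ and all $\theta$.*

The other two lemmas are standard perturbation facts, stated in the form we need.

**Lemma 2.2.** *Among the pairs $(n,d)$ with $d$ monic of fixed degree and $\deg n\le\deg d$, those for which $d$ has a dominant root $-\lambda$ form an open set. Let $g$ be the kernel of $n/d$. On this set, $\lambda$ and the function $e^{\lambda t}g(t)\in L^\infty[0,\infty)$ depend continuously on the coefficients, and hence uniformly so near any compact subset.*

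**Lemma 2.3.** *Let $\Delta$ be monic of degree $\bar n$, and let $\Phi$ have degree $\nu$ with $\Phi(0)\ne0$. Let both be real and depend continuously on $\theta$ in a compact metric space. Suppose that real polynomials $\Omega_\tau$ of degree $\bar n+\nu$ satisfy*

$$
\Omega_\tau(s)\to\Phi(0)\Delta(s),\qquad \tau^{\bar n}\Omega_\tau(s/\tau)\to s^{\bar n}\Phi(s)
$$

*coefficientwise as $\tau\downarrow0$, uniformly in $\theta$. Then for small $\tau$ there is a real factorization $\Omega_\tau(s)=\Delta_\tau(s)\Phi_\tau(\tau s)$, with $\Delta_\tau$ monic of degree $\bar n$, such that $\Delta_\tau\to\Delta$ and $\Phi_\tau\to\Phi$ uniformly in $\theta$.*

We also use the elementary inequality

$$
e^{-\mu t}+\int_0^te^{-\mu(t-t')}e^{-\lambda t'}\,dt'\ \ge\ \frac{e^{-\lambda t}}{\mu},\qquad 0<\lambda<\mu,\quad \mu\ge1. \tag{4}
$$

It holds because $e^{\lambda t}$ times the left side is a convex combination of $1$ and $1/(\mu-\lambda)$.

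## III. Problem Formulation

In a *distributed linear control law*, agent $i$ has a finite-dimensional controller state $\zeta_i$. Both $\dot\zeta_i$ and $u_i$ are time-invariant linear functions of $\zeta_k$ and $y_k$, where $k$ ranges over agent $i$ and its neighbouring agents. The designer chooses one initial controller state, which may encode an estimate of $X$ as in [2]. The law is *at rest* if this state is zero.

**Problem 3.1.** Given a compact set $\mathcal X$ of initial states, find a distributed linear control law such that:

1. the closed-loop matrix with $w=0$ is Hurwitz;
2. all errors tend to zero for all initial states of the agents, controllers and exosystem;
3. for every $X\in\mathcal X$, with the chosen initial controller state, $e_{ij}(0)e_{ij}(t)>0$ for all $t\ge0$ and all $i,j$.

Section III-A gives our assumptions for this problem. Section III-B formulates its robust counterpart.

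### A. Known agents and distributed measurement feedback

The following assumptions are standard [1].

- **(A.1)** Each $(A_i,B_i)$ is stabilizable, and there are matrices $\Pi_i,\Gamma_i$ with $\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i$ and $C_{e,i}\Pi_i+H_{e,i}=0$.
- **(A.2)** The pair $\left([C_{y,i}\ \ H_{y,i}],\left[\begin{smallmatrix}A_i&E_i\\0&S\end{smallmatrix}\right]\right)$ is detectable for $i\le l$, and $(C_{y,i},A_i)$ is detectable for $i>l$.
- **(A.3)** The graph $\mathcal G$ has a spanning tree rooted at node $0$.

Let $P_i(s)=C_{e,i}(sI-A_i)^{-1}B_i$. We add two assumptions.

- **(A.4)** Each $e_i$ is a fixed linear function of the measurements $y_k$, $k\in\mathcal U_i$.
- **(A.5)** For each $i$, the matrix $\left[\begin{smallmatrix}sI-A_i&-B_i\\C_{e,i}&0\end{smallmatrix}\right]$ has full row rank either
  - **(a)** for all real $s\ge0$; or
  - **(b)** for all $\operatorname{Re}s\ge0$ except one point $z_i>0$. This point is not an eigenvalue of $A_i$ or $S$, $P_i(z_i)=0$, and $P_i'(z_i)$ has full row rank.

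Assumption (A.4) is a network form of the readability condition of Francis and Wonham [14]. It holds, for instance, if each agent measures its own output and the informed agents also measure the common reference. Agents of type (a) may have any number of nonreal unstable zeros. Type (b) covers minimum-phase agents with a common first-order Padé model of input delay.

Put $\tilde x_i=x_i-\Pi_iw$. Then

$$
\dot{\tilde x}_i=A_i\tilde x_i+B_i(u_i-\Gamma_iw),\qquad e_i=C_{e,i}\tilde x_i. \tag{5}
$$

We will use the controller of Su and Huang with an additional input $v_i$:

$$
\begin{aligned}
u_i&=F_i\xi_i+G_i\eta_i+v_i,\qquad G_i=\Gamma_i-F_i\Pi_i,\\
\dot\xi_i&=A_i\xi_i+B_iu_i+E_i\eta_i+L_i\tilde y_i,\qquad \tilde y_i=y_i-C_{y,i}\xi_i-H_{y,i}\eta_i,\\
\dot\eta_i&=S\eta_i+\begin{cases}L_i'\tilde y_i,& i\le l,\\ \gamma\sum_{k\in\mathcal N_i}(\eta_k-\eta_i),& i>l.\end{cases}
\end{aligned} \tag{6}
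$$

The estimation errors $\varepsilon_{1,i}=x_i-\xi_i$ and $\varepsilon_{2,i}=w-\eta_i$ obey an autonomous linear system in which the inputs do not appear. Under (A.1)–(A.3), the gains can be chosen so that this system is exponentially stable and every $A_i+B_iF_i$ is Hurwitz [1], [2, Section IV]. We fix any such gains.

### B. Uncertain agents and relative error feedback

Now let $u_i$ and $e_i$ be scalar. The matrix $S$ and the dimensions are known. The data

$$
\theta=\big((A_i,B_i,C_{e,i},E_i,H_{e,i})_{i=1}^N,\ X\big)
$$

are known only to lie in a compact set $\Theta$. Agent $i$ measures the differences $e_i-e_k$ for $k\in\mathcal N_i$, where $e_0=0$. When the agents track a common reference, these are relative outputs.

Let $\alpha_i=\det(sI-A_i)$. The *free error* $e_i^f$ is the error obtained with $u_i=0$. We assume the following.

- **(B.1)** For each $\theta$ we have $P_i=\beta_ib_i/\alpha_i$, where $\beta_i>0$ and $b_i$ is monic and Hurwitz of degree $n_i-\nu_i$. The relative degree $\nu_i\ge1$ does not depend on $\theta$.
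- **(B.2)** A real monic polynomial $\chi_i$ of degree $q_i$ is given such that
$$
p_i(s)=\alpha_i(s)\chi_i(s)\hat e_i^f(s) \tag{7}
$$
is a polynomial for every model in $\Theta$ and every initial state.

The minimal polynomial of $S$ always satisfies (B.2). If the agent needs no steady-state input, $\chi_i=1$ also does. The coefficients of $p_i$ are continuous in $\theta$. When $e_i(0)\neq0$, its degree is $n_i+q_i-1$ and its leading coefficient is $e_i(0)$.

**Problem 3.2.** Find one linear time-invariant control law, using these relative measurements, that meets requirements 1–3 of Problem 3.1 for every $\theta\in\Theta$. Requirement 3 refers to the initial state contained in $\theta$. Requirement 2 must also hold when any signal annihilated by $\chi_i(d/dt)$ is added to $u_i$.

We call $\Theta$ *reversible* if, for each $\theta\in\Theta$ and each $i$, it contains a point with the same matrices $(A_k,B_k,C_{e,k})$ for all $k$, at which $e_i^f$ is replaced by $-e_i^f$ and the other free errors are unchanged. This expresses ignorance of the side from which each agent starts.

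## IV. Problem Solution

### A. Known multivariable agents

Define the compact convex sets

$$
\mathcal X_{ij}^{\pm}=\operatorname{conv}\{X_i:\ X\in\mathcal X,\ \pm e_{ij}(0)>0\},
$$

where $\mathcal X$ is compact and no $e_{ij}(0)$ vanishes on it. Their difference $\mathcal X^+_{ij}-\mathcal X^-_{ij}$ is the set of differences of their points, and it is empty if either set is empty. For an agent of type (b), put $Z_i=C_{e,i}(z_iI-A_i)^{-1}$ and let $Z_{ij}$ be its $j$-th row.

**Theorem 4.1.** *Assume (A.1)–(A.5). Let $\mathcal X$ be compact, with all $e_{ij}(0)\ne0$ on $\mathcal X$. Problem 3.1 is solvable if and only if the following hold for all $i,j$.*

- **(C.1)** *For every real $s\ge0$,*
$$
\big(\mathcal X_{ij}^+-\mathcal X_{ij}^-\big)\ \cap\ (sI-\bar A_i)\ker\bar C_i=\emptyset .
$$
- **(C.2)** *If agent $i$ is of type (b), then $e_{ij}(0)\,Z_{ij}\tilde x_i(0)>0$ throughout $\mathcal X$.*

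*The necessity of (C.1) uses only (A.4).*

*Proof. Necessity.* Suppose that a law solves the problem. The agents in $\mathcal U_i$, their controllers and the exosystem form an autonomous linear system. Hence

$$
e_{ij}(t)=\ell(t)X_i+\ell_0(t),
$$

where $\ell(t)X_i$ is the response with the controllers at rest. By requirement 2, $\ell(t)\to0$.

Suppose that $X^+-X^-=(sI-\bar A_i)X^0$, with $s\ge0$, $X^\pm\in\mathcal X^\pm_{ij}$ and $\bar C_iX^0=0$. Requirement 3 and convexity give

$$
\ell(t)X^++\ell_0(t)>0>\ell(t)X^-+\ell_0(t).
$$

At the closed-loop state $(X^0,0)$, all measurements and controller states vanish. The closed-loop matrix therefore maps it to $(\bar A_iX^0,0)$. Thus $h(t)=\ell(t)X^0$ satisfies $\dot h=\ell\bar A_iX^0$, and

$$
sh(t)-\dot h(t)=\ell(t)(X^+-X^-)>0 .
$$

By (A.4), $h(0)=0$. So $e^{-st}h(t)$ decreases strictly from zero, and $h(t)\le h(1)<0$ for $t\ge1$. This contradicts $h\to0$ and proves (C.1).

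For an agent of type (b), we have $Z_iB_i=0$ and $Z_iA_i=z_iZ_i-C_{e,i}$. By (5), the signal $\psi=Z_i\tilde x_i$ obeys

$$
\dot\psi=z_i\psi-e_i \tag{8}
$$

for every input. Hence $(s-z_i)\hat\psi=\psi(0)-\hat e_i$. The point $z_i$ is neither a closed-loop eigenvalue nor an eigenvalue of $S$, so $\hat\psi$ has no pole there. It follows that

$$
\int_0^\infty e^{-z_it}e_i(t)\,dt=Z_i\tilde x_i(0). \tag{9}
$$

This identity uses only requirements 1 and 2. Together with requirement 3, it gives (C.2).

*Sufficiency.* We drive the inputs $v_i$ of (6) by signals that do not depend on them, as in the Youla parametrization [15].

*Step 1: the available corrections.* Give agent $i$ the additional states

$$
\dot x_i^m=(A_i+B_iF_i)x_i^m+B_iv_i,\qquad \dot\vartheta_i=-\vartheta_i .
$$

Define

$$
e_i^0=e_i-C_{e,i}x_i^m,\qquad
r_i=\operatorname{col}\big(e_i^0,\ (\tilde y_k)_{k\in\mathcal U_i},\ (\eta_k-\eta_i)_{k\in\mathcal U_i},\ \vartheta_i\big).
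$$

We have $e_i^0=C_{e,i}(\tilde x_i-x_i^m)$ and

$$
\tfrac{d}{dt}(\tilde x_i-x_i^m)=(A_i+B_iF_i)(\tilde x_i-x_i^m)-B_iF_i\varepsilon_{1,i}-B_iG_i\varepsilon_{2,i}.
$$

Thus $r_i$ is an output of an autonomous exponentially stable system, whatever the inputs $v_k$ are.

By (A.4), $r_i$ is a linear function of measurements and controller states of agents in $\mathcal U_i$. Send each of these signals to agent $i$ along a simple directed path. Pass it through exactly $N$ lags $1/(s+1)$, with at least one lag at each receiving agent on the path. Agent $i$ can then form $r_i$ filtered by $(s+1)^{-N}$. Consequently any law

$$
\hat v_i=Q_i(s)\hat r_i,\qquad Q_i\text{ stable},\quad Q_i(s)=O(s^{-N})\ \text{ as } s\to\infty, \tag{10}
$$

has a distributed realization.

Every such law meets requirements 1 and 2. From any initial state, $r_i$ decays exponentially. So do its filtered version, then $v_i$, and then $x_i^m$, $\tilde x_i$ and $e_i$. If $w=0$, the states $x_i,\xi_i,\eta_i$ also decay, and hence so do the states of the lags.

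Choose $\vartheta_i(0)=1$ and start all other controller states at zero. Then

$$
\hat e_i=\hat e_i^0+P_{F,i}Q_i\hat r_i,\qquad P_{F,i}=C_{e,i}(sI-A_i-B_iF_i)^{-1}B_i . \tag{11}
$$

The matrices $Q_i$ can therefore be designed separately. Fix $i$, and write

$$
R(s,X)=(s+1)\hat r_i(s)=\operatorname{col}(\Xi(s)X_i,\,1),
$$

where $\Xi$ is stable and proper. Let $J$ be the constant matrix that selects $e_i^0$ from $r_i$. Put $\sigma_j(X)=\operatorname{sgn}e_{ij}(0)$, which is continuous on $\mathcal X$.

*Step 2: separation at each real point.* We claim that

$$
\ker\Xi(s)\subseteq(sI-\bar A_i)\ker\bar C_i,\qquad s\ge0 . \tag{12}
$$

Let $\Xi(s)X_i=0$. At this $s$, the transforms of all $\tilde y_k$, $k\in\mathcal U_i$, vanish, and all $\hat\varepsilon_{2,k}(s)$ equal one vector $\omega$. Transforming the estimation error equations gives, for $k\in\mathcal U_i$,

$$
(sI-A_k)\hat\varepsilon_{1,k}(s)-E_k\omega=x_k(0),\qquad (sI-S)\omega=w(0),\qquad C_{y,k}\hat\varepsilon_{1,k}(s)+H_{y,k}\omega=0 .
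$$

This proves (12).

By (C.1) and (12), the compact convex sets $\Xi(s)\mathcal X_{ij}^+$ and $\Xi(s)\mathcal X_{ij}^-$ are disjoint. Some affine function is therefore positive on the first and negative on the second. Since the last entry of $R$ is $1$, there is a row vector $V_j$ such that

$$
\sigma_j(X)\,V_jR(s,X)>0\quad\text{for all }X\in\mathcal X . \tag{13}
$$

At $s=\infty$ we have $R=r_i(0)$, so the $j$-th row $J_j$ of $J$ satisfies (13). For type (b), $J_j$ also satisfies (13) at $s=z_i$. This follows from (C.2) and from (9) applied with $Q_i=0$.

*Step 3: a rational choice of separators.* For each $s$, the rows satisfying (13) form a convex set. By compactness of $\mathcal X$, each such row also satisfies (13) at nearby points. A partition of unity on $[0,\infty]$ thus gives a continuous row $V_j(s)$ that satisfies (13) everywhere. We may arrange that it equals $J_j$ at $\infty$ and, for type (b), at $z_i$.

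The left side of (13) now has a positive minimum on $[0,\infty]\times\mathcal X$. Approximate $V_j$ uniformly by a polynomial in $1/(s+1)$. Restore the one or two prescribed values by adding a small affine function of $1/(s+1)$. Stacking the rows gives a stable proper matrix $V$ such that the family

$$
f_{j,X}(s)=\sigma_j(X)V_j(s)R(s,X)
$$

is positive on $[0,\infty]$. Moreover $V(\infty)=J$, and $V(z_i)=J$ for type (b).

In the last step we apply Lemma 2.1 with $\lambda<1$ so small that all poles of $\hat r_i$ lie to the left of $-\lambda$.

*Step 4, type (a).* Write $P_{F,i}=\mathsf N/d$, where $d=\det(sI-A_i-B_iF_i)$. The rank in (A.5) is invariant under state feedback, so the polynomial matrix $\mathsf N$ has full row rank on $[0,\infty)$. Put

$$
\varphi=\det(\mathsf N\mathsf N^T),\qquad Y=d\,\mathsf N^T\operatorname{adj}(\mathsf N\mathsf N^T).
$$

Then $\varphi>0$ on $[0,\infty)$ and $P_{F,i}Y=\varphi I$. Let $m$ be the multiplier of Lemma 2.1 for the family $\tilde f_{j,X}=f_{j,X}\,\varphi/(s+1)^{\deg\varphi}$. Set

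$$
Q_i=\frac{\kappa\,m\,YV}{(s+1)^{\deg\varphi+k-1}},
$$

where $\kappa>0$ and the integer $k\ge1$ is large enough for (10). By (11),

$$
\sigma_j\hat e_{ij}=\sigma_j\hat e^0_{ij}+\kappa\,\frac{m\tilde f_{j,X}}{(s+1)^k}.
$$

Lemma 2.1 gives

$$
\sigma_je_{ij}(t)\ \ge\ \sigma_je_{ij}^0(t)+\kappa\,c\,e^{-\lambda t}\int_0^t (t')^{k-1}e^{-(1-\lambda)t'}\,dt',
$$

with $c$ independent of $\kappa$. By compactness there is $t_0>0$ such that $\sigma_je_{ij}^0>0$ on $[0,t_0]$ for all $X\in\mathcal X$. For $t\ge t_0$, the integral is bounded away from zero, while $|e^0_{ij}(t)|\le c'e^{-\lambda t}$. A sufficiently large $\kappa$ gives requirement 3.

*Step 4, type (b).* We have $P_{F,i}=P_i\,(I-F_i(sI-A_i)^{-1}B_i)^{-1}$, and the second factor is finite and invertible at $z_i$. Hence $P_{F,i}/(s-z_i)$ is stable and has full row rank for all $\operatorname{Re}s\ge0$. Its Smith–McMillan form yields a stable, possibly improper, matrix $Y$ with $P_{F,i}Y=(s-z_i)I$.

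Let $m$ be the multiplier for the family $f_{j,X}$. Since $m(z_i)\ge1$, the equation $z_i+\mu=m(z_i)(z_i+1)$ defines a number $\mu\ge1$. Put

$$
W=\frac{s+1}{s+\mu}\,mV .
$$

Then $W(z_i)=W(\infty)=J$. Let $\bar e$ be the signal with transform $W\hat r_i$. The transform of $\sigma_j\bar e_j$ is $mf_{j,X}/(s+\mu)$, so Lemma 2.1 and (4) give

$$
\sigma_j\bar e_j(t)\ge ce^{-\lambda t}. \tag{14}
$$

For $\tau>0$, set

$$
Q_i=\frac{Y(W-J)}{(s-z_i)(1+\tau s)^k},
$$

with $k\ge1$ large enough for (10). This matrix is stable because $W(z_i)=J$.

Let $h=\bar e-e_i^0$, and let $\phi_\tau$ be the kernel of $(1+\tau s)^{-k}$, which is a probability density. By (11),

$$
e_i=\bar e+(\phi_\tau*h-h).
$$

Since $W(\infty)=J$, we have $h(0)=0$. Also $\|\dot h(t)\|\le c'e^{-\lambda t}$. Extending $h$ by zero to negative times, we obtain

$$
\|(\phi_\tau*h-h)(t)\|\le c'e^{-\lambda t}\int_0^\infty\phi_\tau(t')\,t'e^{\lambda t'}\,dt'=O(\tau)\,e^{-\lambda t}.
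$$

By (14), requirement 3 holds for small $\tau$. ∎

The first consequence concerns the neighbourhood question of [2]. Let $C_{ij}$ be the $j$-th row of $C_{e,i}$.

**Corollary 4.1.** *Assume (A.1)–(A.5). Let $\bar x_i$ be an estimate of $\tilde x_i(0)$ with all $C_{ij}\bar x_i\ne0$, and with $(C_{ij}\bar x_i)(Z_{ij}\bar x_i)>0$ for agents of type (b). Let $\mathcal X$ consist of the states with $\|\tilde x_i(0)-\bar x_i\|\le\delta_i$ for all $i$ and with $w(0)$ in a given nonempty compact set. Problem 3.1 is solvable if and only if, for every $i$,*

$$
\delta_i<\min_j\min\left\{\frac{|C_{ij}\bar x_i|}{\|C_{ij}\|},\ \frac{|Z_{ij}\bar x_i|}{\|Z_{ij}\|}\right\}, \tag{15}
$$

*where the second term is omitted for type (a).*

*Proof.* The first bound says that no $e_{ij}(0)$ vanishes on $\mathcal X$, as requirement 3 demands. Each $e_{ij}(0)$ then has one sign, so (C.1) holds trivially. The second bound is (C.2). ∎

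By (8), identity (9) holds for every input that keeps $\tilde x_i$ bounded. Nonlinear or time-varying laws with this property therefore cannot improve on (15).

The second consequence concerns controllers that are not initialized at all.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, Problem 3.1 is solvable by a law at rest if and only if (C.2) holds and*

$$
\operatorname{conv}\big(\mathcal X^+_{ij}\cup(-\mathcal X^-_{ij})\big)\cap(sI-\bar A_i)\ker\bar C_i=\emptyset
$$

*for all $i,j$ and all $s\ge0$. Such a law also avoids overshoot from every nonzero multiple of a state in $\mathcal X$.*

*Proof.* The last assertion follows from linearity. In particular, a solution at rest also solves the problem for $\mathcal X\cup(-\mathcal X)$. Conversely, take any solution for this union. Half the difference of its responses from $X$ and $-X$ is its response at rest, and this has the required signs. Now apply Theorem 4.1 to the union. ∎

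### B. Uncertain agents

Fix a spanning tree, and let $m_i$ be the function (3) with $\lambda=\lambda_i$. We use the control laws

$$
\hat u_i=-K_i(s)\big(\hat e_i-\hat e_{\pi(i)}\big),\qquad
K_i(s)=\frac{\kappa_i\,(s+1)^{q_i+\nu_i-1}}{\chi_i(s)\,m_i(s)\,(1+\tau_is)^{\nu_i}} . \tag{16}
$$

Thus $K_i$ is a high-gain internal model controller in series with $M$ lead compensators. It is strictly proper. We realize it in observable canonical form with denominator $\chi_i(s)(s+a+1)^M(1+\tau_is)^{\nu_i}$.

**Theorem 4.2.** *Assume (A.3), (B.1) and (B.2), and let all $e_i(0)\ne0$ on the compact set $\Theta$. Consider the condition*

- **(C.3)** *for all $i$ and all $\theta\in\Theta$, the polynomial $p_i$ in (7) has no root in $[0,\infty)$.*

*Then the following hold.*

*(i) Under (C.3), the laws (16), at rest and with suitable parameters, solve Problem 3.2.*

*(ii) If $\Theta$ is reversible and (C.3) fails, then no finite-dimensional linear time-invariant controller with input $(e_1,\dots,e_N)$ meets the requirements of Problem 3.2, whatever its order, structure and initial state.*

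*(iii) If each $e_i(0)$ has one sign on $\Theta$, then Problem 3.2 is solvable whether or not (C.3) holds. One may use (16) with a nonzero initial controller state, after replacing any $\chi_i=1$ by $s$.*

*Proof of (i).* Let $\sigma_i=\operatorname{sgn}e_i(0)$. By (C.3) and (B.1), each family

$$
f_i=\frac{\sigma_ip_i}{b_i\,(s+1)^{q_i+\nu_i-1}}
$$

is positive on $[0,\infty]$. Choose $a<1$ and $M$ so that Lemma 2.1 applies to all these families, and so that all roots of all $b_i$ lie to the left of $-a$. Fix numbers $a>\omega_0>\omega_1>\dots>\omega_N>0$. For an agent of depth $h$, choose $\lambda_i\in(\omega_h,\omega_{h-1})$.

Consider one such agent, and write $\kappa,\tau$ for $\kappa_i,\tau_i$. Put

$$
\Psi=\alpha_i\chi_i\,(s+a+1)^M,\qquad \Delta=b_i\,(s+1)^{q_i+\nu_i-1}(s+\lambda_i)(s+a)^{M-1}.
$$

Both are monic, with $\deg\Delta=\bar n:=n_i+q_i+M-1$ and $\deg\Psi=\bar n+1$. The polynomial $\Delta$ has dominant root $-\lambda_i$. Up to a constant factor, the characteristic polynomial of the agent's loop is

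$$
\Omega=(1+\tau s)^{\nu_i}\Psi+\kappa\beta_i\Delta .
$$

The error satisfies

$$
\hat e_i=\hat e_i^{\rm loc}+\hat g_i\,\hat e_{\pi(i)},\qquad
\hat e_i^{\rm loc}=\frac{p_i\,(s+a+1)^M(1+\tau s)^{\nu_i}}{\Omega},\qquad
\hat g_i=\frac{\kappa\beta_i\Delta}{\Omega}. \tag{17}
$$

We claim that for any $\epsilon>0$ the parameters $\kappa,\tau>0$ can be chosen with the following properties. For every $\theta$, the polynomial $\Omega$ has a dominant root $-\lambda_{i,\theta}$ with $\lambda_{i,\theta}\in(\omega_h,\omega_{h-1})$, and

$$
\sigma_ie_i^{\rm loc}(t)\ge c_ie^{-\lambda_{i,\theta}t},\qquad
|g_i(t)|\le c_i'e^{-\lambda_{i,\theta}t},\qquad
\int_0^\infty e^{\omega_ht}|e_i^{\rm loc}(t)|\,dt\le\epsilon . \tag{18}
$$

The constants $c_i,c_i'>0$ may depend on the design, but not on $\theta$. Steps 1 and 2 prove this claim. All limits in them are uniform in $\theta$.

*Step 1: choice of $\kappa$.* Set $\tau=0$. Apply Lemma 2.3 to $\Psi/\kappa+\beta_i\Delta$, with small parameter $1/\kappa$ and $\Phi=s+\beta_i$. This gives

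$$
\Omega_0:=\Psi+\kappa\beta_i\Delta=(s+\mu)\Delta_\kappa,\qquad \Delta_\kappa\to\Delta,\quad \mu/\kappa\to\beta_i\quad(\kappa\to\infty).
$$

The function $\sigma_ip_i(s+a+1)^M/\Delta$ equals $m_if_i$, whose kernel is at least $ce^{-\lambda_it}$ by Lemma 2.1. By Lemma 2.2, for large $\kappa$ the polynomial $\Delta_\kappa$ has a dominant root $-\lambda'\to-\lambda_i$, and

$$
\frac{\sigma_ip_i\,(s+a+1)^M}{\Delta_\kappa}=|e_i(0)|+\hat g,\qquad ce^{-\lambda't}\le g(t)\le c'e^{-\lambda't}.
$$

Here $c,c'$ do not depend on $\kappa$. Therefore

$$
\sigma_ie_i^{\rm loc}(t)=|e_i(0)|e^{-\mu t}+\int_0^te^{-\mu(t-t')}g(t')\,dt' .
$$

By (4), this is at least $(c/\mu)e^{-\lambda't}$. Its integral against $e^{\omega_ht}$ is at most

$$
\frac{|e_i(0)|+c'/(\lambda'-\omega_h)}{\mu-\omega_h}=O(1/\kappa).
$$

Fix $\kappa$ so large that this is at most $\epsilon/2$, that $\mu\ge1$, and that $\lambda'$ stays in a compact subinterval of $(\omega_h,\omega_{h-1})$. Then $-\lambda'$ is the dominant root of $\Omega_0$.

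*Step 2: choice of $\tau$.* Apply Lemma 2.3 to $\Omega$, with $\Omega_0$ in place of $\Delta$ and with $\Phi=(1+s)^{\nu_i}$. We obtain

$$
\Omega(s)=\Omega_{0,\tau}(s)\Phi_\tau(\tau s),\qquad \Omega_{0,\tau}\to\Omega_0,\quad\Phi_\tau\to\Phi\quad(\tau\downarrow0).
$$

Comparison of leading coefficients shows that $\Phi_\tau$ is monic. The roots of $\Phi_\tau(\tau s)$ have real parts tending to $-\infty$. Thus $\Omega$ has a dominant root $-\lambda_{i,\theta}\to-\lambda'$. Write

$$
\hat e_i^{\rm loc}=\frac{p_i\,(s+a+1)^M}{\Omega_{0,\tau}}\,\big(1+\hat h_\tau(\tau s)\big),\qquad \hat h_\tau=\frac{\Phi-\Phi_\tau}{\Phi_\tau}.
$$

Laplace inversion on the circle $|s+1|=1/2$ gives $|h_\tau(t)|\le o(1)e^{-t/2}$. The kernel of $\hat h_\tau(\tau s)$ is $h_\tau(t/\tau)/\tau$, so its absolute integral against $e^{\lambda_{i,\theta}t}$ tends to zero.

Now apply Lemma 2.2 to the first factor. It follows that $e^{\lambda_{i,\theta}t}e_i^{\rm loc}(t)$ converges, uniformly in $t$, to the corresponding function of Step 1. Hence the first and third bounds in (18) hold for small $\tau$. Fix such a $\tau$. The second bound follows from Lemma 2.2 and compactness, because $\hat g_i$ is strictly proper with denominator $\Omega$.

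*Step 3: the network.* Design the agents in order of decreasing depth. For agent $i$, take $\epsilon\le c_k/(4c_k')$ for all its children $k$. We show by induction on increasing depth that

$$
|e_i(t)-e_i^{\rm loc}(t)|\le\tfrac12|e_i^{\rm loc}(t)|,\qquad t\ge0. \tag{19}
$$

At depth one this holds because $e_0=0$. Suppose it holds for an agent $i$ of depth $h$, and let $k$ be a child of $i$. Since $\lambda_{k,\theta}<\omega_h$, (18) gives

$$
|(g_k*e_i)(t)|\le c_k'e^{-\lambda_{k,\theta}t}\int_0^\infty e^{\omega_ht'}|e_i(t')|\,dt'\le\tfrac38c_ke^{-\lambda_{k,\theta}t}.
$$

By (17) and (18), agent $k$ satisfies (19). Requirement 3 follows.

The closed-loop matrix is block triangular along the tree, and each $\Omega$ is Hurwitz. This is requirement 1.

For requirement 2, note that arbitrary initial states and the allowed input disturbances produce forcing terms whose denominators divide $(1+\tau s)^{\nu_i}\Psi$. They enter $\hat e_i$ through the factor $(1+P_iK_i)^{-1}=(1+\tau s)^{\nu_i}\Psi/\Omega$, so their contributions decay. Induction along the tree completes the proof.

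*Proof of (ii).* Suppose that a controller with transfer matrix $-K$ meets the requirements. Fix $\theta$ and $i$, and put $\mathsf S=(I+\operatorname{diag}(P_k)K)^{-1}$. Compare $\theta$ with the point at which $e_i^f$ is reversed. Half the difference of the two errors of agent $i$ has constant nonzero sign and decays exponentially. Its transform is

$$
\mathsf S_{ii}\,\hat e_i^f=\frac{\mathsf S_{ii}P_i}{\chi_i}\cdot\frac{p_i}{\beta_ib_i},
$$

and so this function is nonzero at every $s\ge0$.

The first factor on the right is stable. If $q_i\ge1$, it is the response of $e_i$ to the input disturbance with transform $1/\chi_i$, which decays by requirement 2. If $q_i=0$, it is a closed-loop transfer function, which is stable by requirement 1. Since $b_i(s)\ne0$ for $s\ge0$, we conclude that $p_i(s)\ne0$ there.

*Proof of (iii).* We may assume $q_i\ge1$. The observable realization of $K_i$ can be initialized so that its free output has transform $\kappa_0\sigma_i/\chi_i$, for any constant $\kappa_0$. In (17), this replaces $p_i$ by $p_i+\kappa_0\sigma_i\beta_ib_i$, which has the same degree and leading coefficient.

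By compactness there is $s_0$ such that $\sigma_ip_i>0$ on $[s_0,\infty)$ for all $\theta$. Also $\beta_ib_i$ is positive on $[0,\infty)$ and uniformly bounded away from zero on $[0,s_0]$. For large $\kappa_0$, the new polynomials therefore satisfy (C.3). Apply the proof of (i) to them. ∎

For known agents, Theorem 4.1 shows that nonreal unstable zeros alone impose no restriction. This changes under any uncertainty in the input gain.

**Theorem 4.3.** *Consider one scalar agent, with $q\ge1$, whose joint state $(x,w)$ is observable from $e$. Let $\chi=\det(sI-S)$. Suppose that $P\not\equiv0$ has a zero $z$ with $\operatorname{Re}z>0$ that is not an eigenvalue of $A$ or $S$. For every $\delta>0$ there is an initial state $X$, with $e(0)\ne0$ and satisfying (C.3), such that Problem 3.2 is unsolvable when the initial state is $\pm X$ and $B$ is multiplied by an unknown factor in $[1,1+\delta]$.*

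*Proof.* Let $-K$ be a solution for some $X$ with $e(0)>0$, and put $T=PK/(1+PK)$. Then $T$ is stable and $T(z)=0$. Multiplying $B$ by $k$ multiplies the characteristic polynomial by $1+(k-1)T$. Hence $T$ maps the open right half-plane into the simply connected domain $\mathbb C\setminus(-\infty,-1/\delta]$.

Fix $s_1\in(0,\operatorname{Re}z)$ that is not an eigenvalue of $A$ or $S$. The Schwarz lemma gives $|1-T(s_1)|\le c$, where $c$ depends only on $z$, $s_1$ and $\delta$.

At unit gain, half the difference of the responses from $X$ and $-X$ is positive and has transform $(1-T)\hat e^f$. Since $|e^{-zt}|\le e^{-s_1t}$, we obtain

$$
|\hat e^f(z)|\le c\,|\hat e^f(s_1)| . \tag{20}
$$

A nonzero strictly proper plant with a finite zero has order $n\ge2$. By observability, we can therefore choose $X$ so that

$$
p=\big((s-s_1)^2+\epsilon^2\big)(s+1)^{n+q-3}.
$$

This satisfies (C.3) for every $\epsilon>0$. As $\epsilon\to0$, the right side of (20) tends to zero and the left side has a positive limit. ∎

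**Remark 4.1.** The two designs need different information. In Theorem 4.1, agent $i$ is designed from the models of its upstream agents, and their signals are relayed to it. In Theorem 4.2, no signals are relayed during operation. At the design stage, the agents agree on $a$, $M$ and the numbers $\omega_h$. Each agent then needs only its depth, its own uncertainty set and one number $c_k/c_k'$ from each child.

## V. Examples

### A. A network of aircraft

Consider the four MuPAL-$\alpha$ aircraft of [2, Section V], with the matrices, graph and initial estimates given there. Both inputs pass through the same first-order Padé factor, which gives a blocking zero at $z\approx11.11$. The remaining invariant zero, reported in [2], is $-50.54$. The agents are therefore of type (b).

The measurements in [2] do not satisfy (A.4). We suppose that aircraft 1 also measures its own sideways velocity and roll angle, and the two reference signals. This aircraft is upstream of all the others, so (A.4) then holds. Direct computation gives

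$$
Z_i\approx\begin{bmatrix}0.0873&0.0427&0.0767&-0.4888&-0.0283&0.0625\\ 0.0000&0.0060&0.0900&0.0016&-0.0029&0.0002\end{bmatrix}.
$$

With $\bar x_i$ computed from the estimates in [2], Corollary 4.1 gives the following rounded values.

| Aircraft | $C_{e,i}\bar x_i$ | $Z_i\bar x_i$ | Right side of (15) |
|---|---|---|---|
| 1 | $(-2,-1)$ | $(-0.743,-0.090)$ | 1.00 |
| 2 | $(-1,-1)$ | $(-0.244,-0.095)$ | 0.48 |
| 3 | $(-2,-1)$ | $(-0.805,-0.091)$ | 1.00 |
| 4 | $(-2,-1)$ | $(-0.763,-0.085)$ | 0.94 |

All smaller radii are achieved simultaneously by one linear law, and no larger radius is achievable. For aircraft 2 and 4, the limit is set by the unstable zero. For comparison, the simulation in [2] uses an estimation error of 1%.

### B. A platoon with unknown masses

Let $e_i$ be the displacement of vehicle $i$ from its assigned position behind a leader moving at constant speed. Suppose that

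$$
\ddot e_i+d_i\dot e_i=\beta_iu_i+f_i .
$$

The inverse mass $\beta_i>0$, the drag $d_i$, the constant disturbance $f_i$ and the initial state lie in a compact set on which $e_i(0)\neq0$. Each vehicle measures only its spacing error $e_i-e_{i-1}$. With $\chi_i=s$, we have

$$
p_i=e_i(0)s^2+\big(\dot e_i(0)+d_ie_i(0)\big)s+f_i .
$$

Condition (C.3) becomes

$$
f_ie_i(0)>0,\qquad -\operatorname{sgn}(e_i(0))\,\dot e_i(0)<d_i|e_i(0)|+2\sqrt{f_ie_i(0)} . \tag{21}
$$

The disturbance must push the vehicle away from its assigned position, and the initial closing speed must be below the stated limit. If (21) holds throughout the uncertainty set, the laws (16) bring every vehicle to its position without passing it. If the set is invariant under reversal of each triple $(e_i(0),\dot e_i(0),f_i)$, then (21) is also necessary for linear time-invariant error feedback.

## VI. Conclusion

For two classes of agents, we have reduced nonovershooting cooperative output regulation by linear time-invariant control to tests on the nonnegative real axis. Under (A.1)–(A.5), conditions (C.1) and (C.2) characterize the admissible compact sets of initial states and give the exact tolerable estimation error. For uncertain scalar minimum-phase agents satisfying (B.1) and (B.2), condition (C.3) suffices with relative measurements alone, and it is necessary when the uncertainty set is reversible.

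These are solvability results. The constructions may need high gain and high order, and they prescribe no limit on undershoot, settling time or noise amplification. The radius (15) is the supremum over controllers, and the fixed-order controller of [2] may achieve less.

Uncertain multivariable agents remain open, as do agents with several distinct positive real zeros. For a scalar agent with zeros $0<z<z'$, the initial state fixes both $\hat e(z)$ and $\hat e(z')$, and a positive error must satisfy $\hat e(z)>\hat e(z')$. A characterization in that case must therefore compare different points of the real axis.

## VII. Appendix

**Proof of Lemma 2.1.** By compactness, for small $a>0$ all denominator roots lie to the left of $-2a$, and $f_\theta\ge\delta>0$ on $[-a,\infty]$. Write

$$
f_\theta(s-a)=f_\theta(\infty)+\hat g(s).
$$

Let $B$ bound the $L^1$ and $L^\infty$ norms of $g$ for all $\theta$. Take $M$ with $\sqrt M\ge2+4B/\delta$.

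The kernel of $(1+1/s)^M$ is

$$
\Lambda(t)=\sum_{k=1}^M\binom Mk\frac{t^{k-1}}{(k-1)!}=L^{(1)}_{M-1}(-t),
$$

where $L^{(1)}_{M-1}$ is a Laguerre polynomial. This polynomial has $M-1$ positive roots $t_k$, and its differential equation gives $t\Lambda''+(2+t)\Lambda'=(M-1)\Lambda$ [16, §§3.3, 5.1]. Put

$$
\rho(t)=\frac{\Lambda'(t)}{\Lambda(t)}=\sum_k\frac1{t+t_k}.
$$

Then $\rho(t)$ decreases and $t\rho(t)$ increases. Since $\Lambda''/\Lambda=\rho'+\rho^2\le\rho^2$, the differential equation at $t=1$ gives $\rho(1)^2+3\rho(1)\ge M-1$. Hence

$$
\rho(1)\ge\sqrt M-3/2\ge4B/\delta.
$$

Fix $t>0$ and write $\rho=\rho(t)$. Extend $\Lambda$ by zero to negative times, and set

$$
D(t')=e^{-\rho t'}-\frac{\Lambda(t-t')}{\Lambda(t)},\qquad t'\ge0 .
$$

For $t'\le t$, the quotient equals $\prod_k(1-x_k)$, where $x_k=t'/(t+t_k)\le t'/t$ and $\sum_kx_k=\rho t'$. On $[0,1]$ we have $e^{-x}(1-x^2)\le1-x\le e^{-x}$. Therefore

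$$
0\le D(t')\le e^{-\rho t'}\sum_kx_k^2\le\frac{(\rho t')^2e^{-\rho t'}}{t\rho}\le\frac1{t\rho}.
$$

For $t'>t$, we have $D(t')=e^{-\rho t'}\le1/(t\rho)$. Thus $0\le D(t')\le\min\{e^{-\rho t'},1/(t\rho)\}$ for all $t'\geq 0$.

Use the first bound when $t\le1$ and the second when $t\ge1$. The monotonicity of $\rho$ and $t\rho$ gives, in both cases,

$$
\left|\hat g(\rho(t))-\frac{(\Lambda*g)(t)}{\Lambda(t)}\right|\le\int_0^\infty|g(t')|D(t')\,dt'\le\frac B{\rho(1)}\le\frac\delta4 .
$$

The kernel of $(1+1/s)^Mf_\theta(s-a)$ is $G=g+f_\theta(\infty)\Lambda+\Lambda*g$. Since $\Lambda(t)\ge M$ for $t\ge0$,

$$
\frac{G(t)}{\Lambda(t)}\ge f_\theta(\rho(t)-a)-\frac BM-\frac\delta4\ge\frac\delta2 .
$$

By continuity this also holds at $t=0$. Shifting $s$ by $a$ shows that $\big(\frac{s+a+1}{s+a}\big)^Mf_\theta$ has the positive kernel $e^{-at}G(t)$. Multiplying this function by $1+(a-\lambda)/(s+\lambda)$ gives $mf_\theta$. The kernel of the product is a sum of nonnegative terms, one of which is $(a-\lambda)f_\theta(\infty)e^{-\lambda t}$. ∎

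**Proof of Lemma 2.2.** Under small real perturbations, a simple real root remains simple and real and moves continuously. The other roots remain inside a fixed contour on which $\operatorname{Re}(s+\lambda)\le-c$. Laplace inversion gives

$$
e^{\lambda t}g(t)=\frac{n(-\lambda)}{d'(-\lambda)}+\frac1{2\pi\mathrm i}\oint e^{(s+\lambda)t}\,\frac{n(s)}{d(s)}\,ds .
$$

Both terms are continuous in the coefficients. The continuity is uniform in $t\ge0$ because $te^{-ct}$ is bounded. ∎

**Proof of Lemma 2.3.** Take a disc centred at the origin whose interior contains the roots of all the polynomials $\Delta$. By the theorems of Rouché and Hurwitz, for small $\tau$ the polynomial $\Omega_\tau$ has exactly $\bar n$ roots in this disc, and they converge to those of $\Delta$. Let $\Delta_\tau$ be the monic polynomial with these roots. It is real, and $\Delta_\tau\to\Delta$.

Define $\Phi_\tau$ by the required factorization. It is the quotient of $\tau^{\bar n}\Omega_\tau(s/\tau)$ by the monic polynomial $\tau^{\bar n}\Delta_\tau(s/\tau)$, which tends to $s^{\bar n}$. Division by monic polynomials of fixed degree is continuous, so $\Phi_\tau\to\Phi$. The argument applies along every sequence $(\theta_k,\tau_k)\to(\theta,0)$, so compactness makes the convergence uniform. ∎

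## References

[1] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems by output feedback," *Systems & Control Letters*, vol. 61, 2012.

[2] R. Schmid and H. Dehghani Aghbolagh, "Nonovershooting cooperative output regulation for linear multi-agent systems," arXiv:1805.02340, 2018.

[3] R. Schmid and L. Ntogramatzidis, "A unified method for the design of nonovershooting linear multivariable state-feedback tracking controllers," *Automatica*, vol. 46, 2010.

[4] R. H. Middleton, "Trade-offs in linear control system design," *Automatica*, vol. 27, 1991.

[5] R. Wenczel and R. Hill, "Continuous-time performance limitations for overshoot and resulted tracking measures," arXiv:1103.4198, 2011.

[6] S. Darbha, "On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response," *Automatica*, vol. 39, 2003.

[7] H. Taghavian, "Fundamental limitations of monotonic tracking systems," arXiv:2508.08844, 2025.

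[8] L. Ntogramatzidis, J.-F. Trégouët, R. Schmid and A. Ferrante, "Globally monotonic tracking control of multivariable systems," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

[9] M. Li, A. Polyakov, S. Wang and G. Zheng, "Finite-time non-overshooting leader-following consensus control for multi-agent systems," arXiv:2412.07855, 2024.

[10] M. Menner and E. Lavretsky, "Control of linear dynamical systems with operational constraints," arXiv:2611.10214, 2026.

[11] Y. Su and J. Huang, "Cooperative robust output regulation of a class of heterogeneous linear uncertain multi-agent systems," *International Journal of Robust and Nonlinear Control*, vol. 24, 2014.

[12] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[13] H. G. Diamond and M. Essén, "Functions with non-negative convolutions," *Journal of Mathematical Analysis and Applications*, vol. 63, 1978.

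[14] B. A. Francis and W. M. Wonham, "The internal model principle for linear multivariable regulators," *Applied Mathematics and Optimization*, vol. 2, 1975.

[15] D. C. Youla, H. A. Jabr and J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers, Part II: The multivariable case," *IEEE Transactions on Automatic Control*, vol. 21, 1976.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
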